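# THE EXACT SECOND-ORDER EFFECT OF ENTROPY AND NOISE IN ON-LINE LEARNING OF LINEAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the optimal worst case sum of squared errors for learning a weighted average of $n$ variables on-line, without noise, is $\frac12\ln n-\frac34\ln\ln n+O(\ln\ln\ln n)$. More generally, we find to the same accuracy the quantity that should replace "$\ln n$ minus the entropy of the target" in the bounds of Littlestone, Long and Warmuth and of Kivinen and Warmuth. The result holds for all entropies up to $(\ln n)/2$ and all amounts of noise polynomial in $\ln n$. The coefficient of $\ln\ln n$ has two transitions, at noise $(\ln n)^2$ and $(\ln n)^3$.

**Key words.** On-line learning; linear functions; worst-case loss bounds; entropy; probabilistic bisection.
**Subject classifications.** 68T05, 68Q32.

## 1. Introduction

Imagine that $n$ rain gauges are spread over a watershed. Each evening an engineer uses their readings to estimate the mean rainfall over the area, and the next day the level of the reservoir tells her the right answer. If some unknown weighted average of the gauges is accurate, how large must her total squared error be? Does it matter whether that average rests on a few gauges or on many?

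Formally, in trial $t$ an algorithm sees an *instance* $\vec x_t\in[0,1]^n$, predicts $\lambda_t$, and is told a *response* $\rho_t\in[0,1]$. Its loss is $\sum_t(\lambda_t-\rho_t)^2$. A probability vector $\vec\mu$ has entropy $H(\vec\mu)=-\sum_i\mu_i\ln\mu_i$ and noise $N(\vec\mu)=\sum_t(\vec\mu\cdot\vec x_t-\rho_t)^2$. Call a finite sequence of trials *admissible* if some $\vec\mu$ has $H(\vec\mu)\ge\kappa$ and $N(\vec\mu)\le N$. Let $\mathrm{opt}(n,\kappa,N)$ be the infimum, over algorithms, of the worst case loss on admissible sequences.

The main theorem of Littlestone *et al.* (1995, Theorem 3.2) bounds this quantity by $5.83(\ln n-\kappa+N)$, and by $(\ln n-\kappa)/2$ when $N=0$. Their lower bound is $(\ln n-\kappa)/(4\ln2)+N-1/2$. Kivinen & Warmuth (1997) improved the upper bound in the presence of noise. If we define $D(n,\kappa,N)$ by

$$\mathrm{opt}(n,\kappa,N)=\Big(\sqrt N+\sqrt{D(n,\kappa,N)/2}\Big)^2,$$

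then their exponentiated gradient algorithm gives $D(n,\kappa,N)\le\ln n-\kappa$. To our knowledge, this is the best published bound in the range studied here.

We improve this bound and prove a matching lower bound. Write $\ell=\ln n$ and $\ln^+y=\max\{0,\ln y\}$, and let

$$\Psi(h)=\ell-h-\ln^+\frac{\sqrt\ell}{h},\qquad K=\ell+\min\Big\{\frac N\ell,\sqrt{N\ell}\Big\}.$$

We prove that for each fixed $c$, uniformly for $0\le\kappa\le\ell/2$ and $0\le N\le\ell^c$,

$$D(n,\kappa,N)=\Psi\big(\max\{\kappa,\ln K\}\big)+O(\ln\ln\ln n).\tag{1.1}$$

Three special cases show what this says.

- Without noise, $\mathrm{opt}(n,0,0)=\frac12\ln n-\frac34\ln\ln n+O(\ln\ln\ln n)$.
- If $\kappa=0$ and $N=(\ln n)^\alpha$, then $D=\ln n-C_\alpha\ln\ln n+O(\ln\ln\ln n)$. Here $C_\alpha=3/2$ for $\alpha\le2$, $C_\alpha=\alpha-1/2$ for $2\le\alpha\le3$, and $C_\alpha=1+\alpha/2$ for $\alpha\ge3$.
- A promise of entropy $\kappa\le\ln K$ is worth nothing at this accuracy. The earlier term $\ln n-\kappa$ is correct to within $o(\ln\ln n)$ exactly when $\kappa\ge(\ln n)^{1/2-o(1)}$.

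For the Euclidean version of the problem the optimal loss is known exactly (Cesa-Bianchi *et al.* 1996). For 1-norm constraints, Gerchinovitz & Yu (2014) aggregate sparse vectors to replace $\ln n$ by a constant multiple of $\ln(1+n/\sqrt m)$ in regret bounds for $m$ trials. Their bounds grow with $m$, and their constants do not resolve the terms in (1.1). Doron-Arad *et al.* (2026) study the order of growth of the noise-free loss for more general classes.

Our algorithm gains over exponentiated gradient in two ways. First, a potential that solves the heat equation recovers the polynomial factor missing from exponential tail bounds, which accounts for the last term of $\Psi$. Related potentials appear in prediction with expert advice (Chaudhuri *et al.* 2009, Kobzar *et al.* 2020), and Pinelis (2006) recovers the same factor for martingales. Second, when exponentiated gradient comes close to its bound, nearly all of its updates are small. Its predictions then locate the responses well enough that guessing the large coefficients of $\vec\mu$ is cheap. Hence only targets with entropy at least about $\ln K$ can be hard.

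The lower bound is the more difficult part. Instances made of fair coins, as in Cesa-Bianchi *et al.* (1997), suffice when the entropy or the noise is large. Without noise, however, a nearly optimal adversary needs about $\ell^2$ trials, and it must fit all of them exactly with a target concentrated on only about $\ell$ variables. Our adversary chooses these variables gradually, by parallel copies of the bisection scheme of Horstein (1963; see also Shayevitz & Feder 2011). A small share of the weight, spread over many other variables, cancels the resulting errors as they arise. The design was suggested by the uses of feedback in Kramer (2002) and of feed-forward in Venkataramanan & Pradhan (2011).

## 2. Preliminaries

From now on instances and responses take values in $[-1,1]$, and $\mathrm{opt}_\pm$ denotes the corresponding optimum. The map $y\mapsto2y-1$ shows that $\mathrm{opt}(n,\kappa,N)=\mathrm{opt}_\pm(n,\kappa,4N)/4$. The function $\Psi$ is nonincreasing and 1-Lipschitz on $[1,\infty)$, so multiplying $N$ by 4 changes the right side of (1.1) by $O(1)$. Put

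$$b=\ln\ell,\qquad \Lambda(D)=(\sqrt N+\sqrt{2D})^2.$$

We assume that $N\le\ell^c$ and that $n$ is large in terms of $c$. Implied constants depend only on $c$. The loss of algorithm $A$ is written $L_A$. We use $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

A quantity is *negligible* if its magnitude is $e^{-\Omega(b^2)}$. An event is *overwhelming* if its complement has negligible probability. Sums of $\ell^{O(1)}$ negligible quantities are negligible, and intersections of $\ell^{O(1)}$ overwhelming events are overwhelming. By Markov's inequality, a nonnegative random variable with negligible mean is negligible with overwhelming probability. We write $y\approx y'$ when $y-y'$ is negligible.

We use two published results.

LEMMA 2.1. (VOVK 2001) *Suppose that the responses and the predictions of $M$ experts lie in $[-\varrho,\varrho]$. The Aggregating Algorithm predicts in $[-\varrho,\varrho]$, and its loss exceeds that of each expert by at most $2\varrho^2\ln M$.*

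LEMMA 2.2. (TROPP 2011) *Let $X_1,\dots,X_m$ be martingale differences that are symmetric $d\times d$ matrices. Suppose that $\|X_i\|\le R$ and $\|\sum_i\mathbf E(X_i^2\mid\text{past})\|\le v$ always. Then*

$$\Pr\Big(\big\|\sum_iX_i\big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2v+2Ru/3}\Big).$$

*In particular, if $d\le\ell^{O(1)}$, then $\|\sum_iX_i\|\le b\sqrt v+b^2R$ with overwhelming probability.*

The next two lemmas retain the fourth order slack in Hoeffding's lemma and in an inequality of Delyon (2009).

LEMMA 2.3. *For $|\lambda|\le1$ and real $G$, we have $\ln(\cosh G+\lambda\sinh G)\le\lambda G+G^2/2$. If $|G|\le2$, then $G^4/70$ may be subtracted from the right side.*

PROOF. Let $G\neq0$. Applying $\ln y\le\ln y_0+y/y_0-1$ with $y_0=(\sinh G)/G$ bounds the left side by

$$\lambda G+\ln\frac{\sinh G}G+G\coth G-1=\lambda G+\sum_{j\ge1}\Big(\ln\Big(1+\frac{G^2}{\pi^2j^2}\Big)+\frac{2G^2}{G^2+\pi^2j^2}\Big).$$

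The $j$th term is at most $3G^2/(\pi j)^2$, and these bounds sum to $G^2/2$. For $j=1$ there is slack at least $2G^4/(\pi^2(G^2+\pi^2))$, which is at least $G^4/70$ when $|G|\le2$. □

LEMMA 2.4. *For $|G|\le2$, we have $e^{G-G^2/6}\le1+G+G^2/3-e^{-8/3}G^4/156$.*

PROOF. The function $\ln(1+G+G^2/3)-G+G^2/6$ vanishes at 0 and has derivative $G^3/(9+9G+3G^2)$. It is therefore at least $G^4/156$. Exponentiate, and use $e^{G-G^2/6}\ge e^{-8/3}$. □

## 3. The learning algorithm

The algorithm combines three components, called $E$, $P$ and $B$. The first two are tuned by a number $D>0$. They use the rate $\eta=1/(1+\sqrt{N/(2D)})$ and the quantities

$$G_t=\eta(\rho_t-\lambda_t),\qquad Q=\sum_tG_t^2.$$

Their loss is $Q/\eta^2$, which is at most $\Lambda(D)$ exactly when $Q\le2D$. If $N(\vec\mu)\le N$ and $Q>2D$, then the Cauchy–Schwarz inequality gives

$$\sum_tG_t(\vec\mu\cdot\vec x_t-\lambda_t)\ge Q/\eta-\sqrt{QN}\ge Q.\tag{3.1}$$

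Algorithm $E_D$ is exponentiated gradient. It starts with uniform weights, predicts $\lambda_t=\vec v_t\cdot\vec x_t$, and takes $v_{t+1,i}$ proportional to $v_{t,i}e^{G_tx_{t,i}}$. Apart from the fourth order term, the following lemma is due to Kivinen & Warmuth (1997).

LEMMA 3.1. *For arbitrary real responses and every probability vector $\vec\mu$, algorithm $E_D$ satisfies*

$$\sum_tG_t(\vec\mu\cdot\vec x_t-\lambda_t)\le\ell-H(\vec\mu)+\frac Q2-\frac1{70}\sum_{t:|G_t|\le2}G_t^4.$$

*If $N(\vec\mu)\le N$ and $\ell-H(\vec\mu)\le D$, its loss is at most $\Lambda(D)$.*

PROOF. The relative entropy $\sum_i\mu_i\ln(\mu_i/v_{t,i})$ starts at $\ell-H(\vec\mu)$ and stays nonnegative. In trial $t$ it decreases by $G_t\vec\mu\cdot\vec x_t-\ln\sum_iv_{t,i}e^{G_tx_{t,i}}$. By convexity the last sum is at most $\cosh G_t+\lambda_t\sinh G_t$, so Lemma 2.3 gives the first claim. If $Q>2D$, then (3.1) would give $Q\le D+Q/2$, a contradiction. □

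We turn to $P_h$, which is meant for targets with entropy at least $h$. Let $Z$ be standard normal, and define

$$f(r)=e^{r-|r|/h},\qquad F(r,\tau)=\mathbf E\int_0^\infty f(r+\sqrt\tau Z-u)\frac{u^7}{7!}\,du.$$

Thus $F(\cdot,0)$ is the eightfold integral of $f$. Let $F_j$ be the $j$th derivative of $F$ in $r$. For $u\geq0$, the ratio $f(r-u)/f(r)$ lies between $e^{-(1+1/h)u}$ and $e^{-(1-1/h)u}$. Hence

$$F_j(r,\tau)=(1+O(1/h))\,\mathbf Ef(r+\sqrt\tau Z)\qquad(0\le j\le8).\tag{3.2}$$

Also $\partial_\tau F_j=F_{j+2}/2$ for $\tau>0$. We take $h$ large enough that the factor in (3.2) lies in $[3/4,4/3]$.

LEMMA 3.2. *There is an absolute constant $c_0>0$ such that for all sufficiently large $h$, all $r$, and all $\tau\ge3$, $|G|\le2$ and $|x|\le1$,*

$$F(r+Gx,\tau-G^2/3)\le F+GxF_1+\frac{G^2}3F_2-c_0G^4F_1,$$

*where the right side is evaluated at $(r,\tau)$.*

PROOF. By convexity in $x$ and symmetry in $G$, we may take $x=1$. Let $\phi(G)$ be the left side, and let $\phi_0(G)=e^{G-G^2/6}$. Differentiation in $G$ turns $F_j$ into $F_{j+1}-GF_{j+2}/3$. Hence $\phi'(0)=F_1$, $\phi''(0)=2F_2/3$ and $\phi'''(0)=0$.

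By (3.2), $(\ln\phi)'=1-G/3+O(1/h)$, so $\phi(G)=(1+O(1/h))F_1\phi_0(G)$. The fourth derivative of $\phi$ is a combination of the first eight derivatives of $F$, with bounded coefficients whose sum is $\phi_0^{(4)}/\phi_0$. Therefore $\phi^{(4)}(G)=F_1\cdot(\phi_0^{(4)}(G)+O(1/h))$. Taylor's formula with integral remainder gives

$$\phi(G)-F-GF_1-\frac{G^2}3F_2=F_1\cdot\Big(\phi_0(G)-1-G-\frac{G^2}3+O(G^4/h)\Big).$$

Now apply Lemma 2.4. □

Algorithm $P_h$ uses $D=\Psi(h)+6+1/(4c_0)$ and $s=2D+3+1/(2c_0)$. It maintains $Q$ and $\vec R=\sum_tG_t\vec x_t$, both summed over past trials. Its potential is

$$\Phi(\vec R,Q)=\min_{\theta\in\mathbf R,\ \tau\ge1}\Big(\theta+\sum_iF(R_i-\theta,\tau)+c_0(\tau+Q-s)^2\Big).$$

The expression tends to infinity as $|\theta|+\tau$ does, so the minimum is attained. At a minimizer the numbers $v_i=F_1(R_i-\theta,\tau)$ sum to 1, and $P_h$ predicts $\vec v\cdot\vec x_t$.

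LEMMA 3.3. *Let $h\le\sqrt\ell$ be sufficiently large. If $N(\vec\mu)\le N$ and $H(\vec\mu)\ge h$, then $L_{P_h}\le\Lambda(\Psi(h)+O(1))$.*

PROOF. Consider a trial that begins with $Q\le2D$. Let $(\theta,\tau)$ be the minimizer, and put $S=\sum_iF_2(R_i-\theta,\tau)$, so that $S\le2$. The derivative in $\tau$ is nonnegative, that is, $S/2+2c_0(\tau+Q-s)\ge0$. This forces $\tau\ge3$, so the derivative is in fact zero.

After the trial, use the candidate $(\theta,\tau-G_t^2/3)$. By Lemma 3.2, the sum over $i$ increases by at most $G_t\lambda_t+G_t^2S/3-c_0G_t^4$. The quadratic term increases by

$$\tfrac43c_0G_t^2(\tau+Q-s)+\tfrac49c_0G_t^4=-G_t^2S/3+\tfrac49c_0G_t^4.$$

So $\Phi$ increases by at most $G_t\lambda_t$.

Next we bound the initial potential. By (3.2),

$$F(-\theta,s)\le2e^{s/2-\theta}\,\mathbf Ee^{-|s-\theta+\sqrt sZ|/h}\le2he^{s/2-\theta}/\sqrt s.$$

Choose $\tau=s$ and $\theta=s/2+\ell+\ln(h/\sqrt s)$. Since $s\ge\ell$, we get $\Phi(\vec0,0)\le s/2+\Psi(h)+h+2$.

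For a lower bound on $\Phi$, Jensen's inequality gives $F(r,\tau)\ge F(r,0)\ge f(r)/2$. Given $u\in(0,1]$, let $r_0=(\ln u)/(1+1/h)$, so that $f(r_0)=u$. For $r\ge r_0$ we have $f(r)\ge ue^{(r-r_0)/2}$. Since $e^{y/2}/2\ge y-1$, it follows that $f(r)/2\ge u(r-r_0-1)$, and this also holds trivially for $r<r_0$. Taking $u=\mu_i$ and $r=R_i-\theta$ and summing, we obtain

$$\Phi(\vec R,Q)\ge\vec\mu\cdot\vec R+\frac{H(\vec\mu)}{1+1/h}-1\ge\vec\mu\cdot\vec R+h-2.$$

Suppose that $Q$ ever exceeds $2D$, and stop at the first such trial. The three estimates give

$$\sum_tG_t(\vec\mu\cdot\vec x_t-\lambda_t)\le s/2+\Psi(h)+4<2D,$$

contradicting (3.1). □

The third component deals with targets of small entropy. Let $h_0=\ln K-6\ln b$.

LEMMA 3.4. *There is an algorithm $B$ such that, whenever $N(\vec\mu)\le N$ and $H(\vec\mu)<h_0$,*

$$\min\{L_{E_\ell},L_B\}\le\Lambda(\ell-b^2).$$

PROOF. Here $\lambda_t$, $G_t$ and $Q$ refer to $E_\ell$. Put

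$$a=\sqrt{N/(2\ell)},\quad u=ab^4/\ell,\quad m=1+u,\quad k=\lfloor K/b^5\rfloor,\quad j=\lceil k/b\rceil,\quad p=j/k.$$

Then $\eta=1/(1+a)$, $u\le a$, and $1/b\le p\le2/b$.

Algorithm $B$ simulates $E_\ell$ and forms the artificial responses $\tilde\rho_t=\lambda_t+mG_t$. It has one expert for each of the $n^j$ lists of $j$ indices. Let $\vec w$ be $1/k$ times the sum of the unit vectors in a list. The expert runs exponentiated gradient on the responses $(\tilde\rho_t-\vec w\cdot\vec x_t)/(1-p)$, tuned for $D=\ell$ and noise $\tilde N/(1-p)^2$, where $\tilde N=2\ell(u+b^{-2})^2$. When this copy predicts $\lambda'_t$, the expert estimates $G_t$ by

$$\beta_t=(\vec w\cdot\vec x_t+(1-p)\lambda_t'-\lambda_t)/m.$$

Algorithm $B$ clips these estimates, and $G_t$ itself, to $[-\varrho,\varrho]$, where $\varrho^2=1/(4km)$. It combines the clipped estimates by Lemma 2.1 into $\hat\beta_t$. It then predicts $\lambda_t+(1+a)\hat\beta_t$, clipped to $[-1,1]$. Since $\rho_t=\lambda_t+(1+a)G_t$, we have $L_B\le(1+a)^2\sum_t(\hat\beta_t-G_t)^2$.

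Assume that $L_{E_\ell}>\Lambda(\ell-b^2)$, and put $\Delta=2\ell-Q\ge0$. We have $L_{E_\ell}=\Lambda(\ell)-(1+a)^2\Delta$ and

$$\Lambda(\ell)-\Lambda(\ell-b^2)\le4b^2(1+a),\tag{3.3}$$

so $(1+a)\Delta\le4b^2$. Let $e_t=\vec\mu\cdot\vec x_t-\lambda_t-G_t$ and $Y=\sum_tG_t^4$, and regard $e$ and $G$ as vectors indexed by trials. The noise bound says that $\|e-aG\|^2\le2\ell a^2$. Lemma 3.1 says that $2e\cdot G\le\Delta-Y/35$. Together they give $\|e\|^2\le a(1+a)\Delta-aY/35$, and hence

$$\|e\|^2\le4ab^2,\qquad Y\le140b^2.$$

(If $a=0$, then $e=0$ and the second bound comes directly from Lemma 3.1.)

The expression $\|e-yG\|^2-y^2Q$ is affine in $y$, and it is at most $4ab^2$ at both $y=0$ and $y=a$. Therefore the noise of $\vec\mu$ on the artificial responses is

$$\|e-uG\|^2\le2\ell u^2+4ab^2\le\tilde N.$$

Suppose that $\sum_i\lfloor k\mu_i\rfloor<j$. Then the coefficients of size at least $1/k$ would have total weight at most $2p$. This would give $H(\vec\mu)\ge(1-2p)\ln k=\ln K-5\ln b-O(1)\ge h_0$, contrary to hypothesis. So some list has $\vec w\le\vec\mu$ componentwise. Apply Lemma 3.1 to its expert, with target $(\vec\mu-\vec w)/(1-p)$:

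$$\sum_t(\beta_t-G_t)^2\le\frac{(\sqrt{\tilde N}+(1-p)\sqrt{2\ell})^2}{m^2}\le\frac{2\ell(m-p/2)^2}{m^2}\le2\ell-\frac{3p\ell}{2m}.$$

Clipping both arguments does not increase this sum. Aggregation adds at most $2\varrho^2j\ell=p\ell/(2m)$. Restoring the unclipped $G_t$ adds at most $4\sum_{t:|G_t|>\varrho}G_t^2$, which we bound in two cases.

- If $a^2\le\ell$, then $K\le3\ell$ and $m\le2$. The addition is at most $4Y/\varrho^2=O(\ell/b^3)$, which is less than $p\ell/(2m)$.
- If $a^2>\ell$, then $K\le3\min\{a^2,a\ell\}$, so $km\le6a^2/b\le a^2/16$. Hence $\varrho\ge2/a\ge|G_t|$ for all $t$, and nothing is added.

In both cases $L_B\le\Lambda(\ell)-(1+a)^2p\ell/(2m)\le\Lambda(\ell)-(1+a)p\ell/2$. The lemma follows from (3.3). □

These lemmas give the upper bound in (1.1).

THEOREM 3.5. *For $0\le\kappa\le\ell/2$ and $0\le N\le\ell^c$,*

$$\mathrm{opt}_\pm(n,\kappa,N)\le\Lambda\big(\Psi(\max\{\kappa,\ln K\})+6\ln b+O(1)\big).$$

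PROOF. Let $h=\max\{\kappa,h_0\}$. Combine $E_\ell$, $B$ and $P_h$ by Lemma 2.1, using $E_{\ell-h}$ in place of $P_h$ if $h>\sqrt\ell$.

If $H(\vec\mu)\ge h$, the third component has loss at most $\Lambda(\Psi(h)+O(1))$. Otherwise $h=h_0=O(b)$, and one of the first two has loss at most $\Lambda(\ell-b^2)\le\Lambda(\Psi(h))$. The cost $2\ln3$ of combining is absorbed because $\Lambda(D+1)\ge\Lambda(D)+2$. Finally, $\Psi$ is 1-Lipschitz. □

**3.1. When the entropy is unknown.** For $N=0$ the component $E_\ell$ has rate 1, so its loss is at most $2(\ell-H(\vec\mu))$. In the original scale, the single algorithm for $\kappa=N=0$ therefore has loss at most

$$\tfrac12\Big(\ln n-\max\big\{H(\vec\mu),\ \tfrac32\ln\ln n-7\ln\ln\ln n\big\}\Big)+O(1)$$

for every $\vec\mu$ consistent with the trials.

**3.2. Running time.** Each trial of $P_h$ requires a minimization in two variables. Algorithm $B$ has $n^j$ experts with $j\le\ell^{O(1)}$, so it takes quasi-polynomial time.

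## 4. More general linear functions

Let $\mathrm{opt}_1(n,M,U,N)$ be the optimal loss for instances in $[-M,M]^n$, responses in $[-UM,UM]$, coefficient vectors of 1-norm at most $U$, and noise at most $N$. The usual doubling of variables, used by Littlestone *et al.* (1995) and Kivinen & Warmuth (1997), loses nothing at our level of accuracy.

THEOREM 4.1. *With $N'=N/(UM)^2$,*

$$\mathrm{opt}_\pm(n,0,N')\le\frac{\mathrm{opt}_1(n,M,U,N)}{(UM)^2}\le\mathrm{opt}_\pm(2n,0,N').$$

PROOF. Rescale so that $U=M=1$. Probability vectors have 1-norm 1, which gives the first inequality. A linear function with 1-norm at most 1 is a weighted average of the components of $(\vec x,-\vec x)$, which gives the second. □

## 5. Lower bounds

THEOREM 5.1. *For $0\le\kappa\le\ell/2$ and $0\le N\le\ell^c$,*

$$\mathrm{opt}_\pm(n,\kappa,N)\ge\Lambda\big(\Psi(\max\{\kappa,\ln K\})-O(\ln b)\big).$$

The proof uses three random adversaries, none of which looks at the predictions. Each runs for $T=\lceil4\max\{N,\ell^2\}\rceil$ trials. Put $q=T/\ell$.

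**5.1. A tilted random walk.** Choose parameters $D\in[\ell/4,\ell]$ and $\delta\in[2/\sqrt\ell,1)$, and let $\epsilon=\sqrt{2D/T}$. Then $\epsilon^2=\Theta(1/q)$ and $T\epsilon^4\le1$. For independent fair signs $z_1,\dots,z_T$ with partial sums $S_t$, define

$$X=\delta\epsilon|S_T-T\tanh\epsilon|,\qquad w_T=\frac{e^{\epsilon S_T-X}}{\mathbf Ee^{\epsilon S_T-X}},\qquad w_t=\mathbf E(w_T\mid z_1,\dots,z_t).$$

Each $w_t$ is a function of $S_t$, and $w_t=w_{t-1}(1+r_tz_t)$ for a *rate* $r_t$ that is a function of $S_{t-1}$. Let $\tilde{\mathbf P}$ be the law with density $w_T$ (a Doob transform), and let $\tilde{\mathbf E}$ be its expectation. Under this law $z_t$ has conditional mean $r_t$.

LEMMA 5.2. *The rates lie between $\tanh((1-\delta)\epsilon)$ and $\tanh((1+\delta)\epsilon)$. Moreover $\tilde{\mathbf P}(X>u)=O(e^{-u})$, and*

$$\ln w_T=D+\ln(\delta\sqrt\ell)+\epsilon(S_T-T\tanh\epsilon)-X+O(1).\tag{5.1}$$

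PROOF. Increasing $S_T$ by 2 multiplies $w_T$ by a factor between $e^{2(1-\delta)\epsilon}$ and $e^{2(1+\delta)\epsilon}$. Averaging preserves this property, so the same bounds hold for $(1+r_t)/(1-r_t)$. This proves the first claim.

Under the law $\mathbf P'$ with density $e^{\epsilon S_T}/\cosh^T\epsilon$, the signs are independent with mean $\tanh\epsilon$. By Stirling's formula each value of $S_T$ has probability $O(T^{-1/2})$, and each possible value within $\sqrt T$ of the mean has probability $\Omega(T^{-1/2})$. Since $2\le1/(\delta\epsilon)\le\sqrt T$, summing geometric series gives

$$\mathbf E'e^{-X}=\Theta\Big(\frac1{\delta\sqrt\ell}\Big),\qquad\mathbf E'(e^{-X};X>u)=O\Big(\frac{e^{-u}}{\delta\sqrt\ell}\Big).$$

The remaining claims follow, because $T(\epsilon\tanh\epsilon-\ln\cosh\epsilon)=D+O(1)$. □

The lemma has two consequences. First,

$$\tilde{\mathbf E}S_T/\sqrt T\ge\sqrt{2D}-O(1/(\delta\sqrt\ell)).\tag{5.2}$$

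Second, outside a set of negligible $\tilde{\mathbf P}$-probability,

$$\ln w_T\le D+\ln(\delta\sqrt\ell)+(1/\delta-1)b^2+O(1).\tag{5.3}$$

**5.2. Populations.** In trial $t$ the adversary may draw some auxiliary fair signs, and it then draws a fair sign $\sigma_t$. A *population* consists of parameters $(D,\delta)$, a probability space $\Omega$, and functions $x_t:\Omega\to\{-1,1\}$ determined by the signs drawn before $\sigma_t$.

Setting $z_t=\sigma_tx_t$ makes $S_t$, $w_t$ and $r_t$ functions on $\Omega$. Define the measure $\nu_t$ by $\nu_t(\psi)=\int\psi w_t\,d\omega$. Then

$$\nu_t(\psi)-\nu_{t-1}(\psi)=\sigma_t\nu_{t-1}(r_tx_t\psi).\tag{5.4}$$

For each fixed $\omega$ the $z_t(\omega)$ are independent fair signs. Hence $\mathbf E\nu_t(\psi)=\tilde{\mathbf E}\psi$ whenever $\psi$ is a fixed function of $z_1,\dots,z_t$. In particular,

$$\nu_t(x_t)=\nu_{t-1}(x_t)+\sigma_t\nu_{t-1}(r_t),\qquad\sum_t\mathbf E\nu_{t-1}(r_t)=\tilde{\mathbf E}S_T.\tag{5.5}$$

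The variables of the learning problem will be points $\omega$, drawn independently from populations before the first trial. Such a variable has value $x_t(\omega)$ in trial $t$.

We also reserve $2T+1$ *spare* variables. One is always 0. For each $t$, two take the values $1$ and $-1$ in trial $t$ and are 0 otherwise. Suppose that nonnegative weights with sum $\approx Z_0$ reproduce $T$ given numbers up to negligible errors. By weighting the spare variables, we can reproduce those numbers exactly with total weight $Z_0+\ell^{-2}$. Any unused variables are set to 0.

LEMMA 5.3. *(a) Suppose that $\tilde{\mathbf P}(w_T>ne^{-b^2})$ is negligible. Draw $n_1\ge n/5$ points. Let $\chi:\Omega\to[0,2]$ and $\psi$ be independent of these points, with $|\psi|\le\ell^{O(1)}$. Give a point weight $\chi w_T/n_1$ if $w_T\le ne^{-b^2}$, and weight 0 otherwise. With overwhelming probability the weighted sum of $\psi$ is $\approx\nu_T(\chi\psi)$.*

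*(b) Suppose that $\nu_T(1)=1$ always, that $k\le\ell^{O(1)}$, and that*

$$\delta=1-b^{-2},\qquad D=\ell-\ln k-b/2-3\ln b.\tag{5.6}$$

*From $\lfloor n/(4k)\rfloor$ points one can select a point whose law, given the signs, is with overwhelming probability at negligible total variation distance from $\nu_T$.*

PROOF. In (a), the expected bias from truncation is negligible. The conditional variance is at most $\ell^{O(1)}e^{-b^2}\nu_T(1)$, and $\mathbf E\nu_T(1)=1$. Apply Chebyshev's inequality.

In (b), let $w^*=n/(5kb^2)$. By (5.3), $\nu_T(w_T>w^*)$ is negligible with overwhelming probability. Use rejection sampling: accept each point with probability $w_T/w^*$ if $w_T\le w^*$, and reject it otherwise. The first accepted point has law $\nu_T$ conditioned on $w_T\le w^*$. When that condition has $\nu_T$-measure at least $1/2$, the chance that no point is accepted is at most $e^{-b^2/2}$. □

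LEMMA 5.4. *Let $N_0\le N$. Suppose that $\vec x_t$, $m_t$ and $d_t$ are determined before $\sigma_t$, with $|m_t|+|d_t|\le3$, and let*

$$\rho_t=m_t+\sigma_t\big(d_t+\sqrt{N_0/T}\big).$$

*If the sequence is admissible with overwhelming probability, then*

$$\mathrm{opt}_\pm(n,\kappa,N)\ge\Big(\sqrt{N_0}+T^{-1/2}\sum_t\mathbf Ed_t\Big)^2-o(1).$$

PROOF. Fix an algorithm, and let it predict 0 once a response has left $[-1,1]$. Since $\sigma_t$ is a fresh fair sign, its expected loss in trial $t$ is at least $\mathbf E(d_t+\sqrt{N_0/T})^2$. Sum over $t$ and apply Jensen's inequality. The loss is always $O(T)$, so inadmissible sequences contribute a negligible amount. □

**5.3. Large entropy or large noise.** The *coin population* has $\Omega=\{-1,1\}^T$ with the uniform measure, and $x_t(\omega)=\omega_t$. Whatever the signs are, the sequence $(z_t)$ has law $\tilde{\mathbf P}$ under $\nu_T$. Also $\nu_T(x_t)=\nu_t(x_t)=O(\epsilon)$.

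LEMMA 5.5. *If $b^4\le\kappa\le\ell/2$, then $\mathrm{opt}_\pm(n,\kappa,N)\ge\Lambda(\Psi(\kappa)-3\ln b-O(1))$.*

PROOF. Use the coin population with $\delta=\max\{b^3/\kappa,2/\sqrt\ell\}$. By Lemma 5.2, $\tilde{\mathbf E}\ln w_T=D+\ln(\delta\sqrt\ell)+O(1/\delta)$. By continuity we can choose $D\in[\ell/4,\ell]$ so that $\tilde{\mathbf E}\ln w_T=\ell-\kappa-2$. The right side of (5.3) is then $\ell-\kappa+O(\kappa/b)\le\ell-b^2$.

Apply Lemma 5.3(a) with $n_1=\lfloor n/2\rfloor$ and $\chi=1$ to the functions $1$, $x_t$ and $\ln w_T$. With overwhelming probability the weights have sum $\approx1$ and reproduce each $\nu_t(x_t)$ up to a negligible error. Their entropy is $\approx\ln n_1-\tilde{\mathbf E}\ln w_T>\kappa+1$.

Complete the weights with spare variables and divide by $Z=1+\ell^{-2}$. This gives $\vec\mu$ with $H(\vec\mu)\ge\kappa$ and $\vec\mu\cdot\vec x_t=\nu_t(x_t)/Z$. The responses $\nu_t(x_t)/Z+\sigma_t\sqrt{N/T}$ are therefore admissible with overwhelming probability. By (5.1),

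$$\frac{(\tilde{\mathbf E}S_T)^2}{2T}\ge\epsilon\tilde{\mathbf E}S_T-D=\ell-\kappa-\ln(\delta\sqrt\ell)-O(1).$$

Lemma 5.4 and (5.5) finish the proof. □

LEMMA 5.6. *If $N\ge\ell^3$, then $\mathrm{opt}_\pm(n,\ln K,N)\ge\Lambda(\ell-\ln K-b/2-O(\ln b))$.*

PROOF. Use the coin population with $k=\lceil b^2\sqrt{N\ell}\rceil$ and parameters (5.6). Select $k$ points from disjoint batches by Lemma 5.3(b), and let $\vec\mu$ be uniform on them. Its entropy is $\ln k\ge\ln K$. At a negligible cost in probability, we may treat the points as independent samples from $\nu_T$.

Let $e_t=\vec\mu\cdot\vec x_t-\nu_t(x_t)$. The variance of $S_T$ under $\nu_T$ is $O(1/\epsilon^2)=O(N/\ell)$. By the scalar case of Lemma 2.2, with overwhelming probability

$$\sum_te_t^2=O(b^2T/k),\qquad\Big|\sum_t\sigma_te_t\Big|=O\big(b\sqrt{N/(\ell k)}+b^2T/k\big).$$

Both are $O(\sqrt{N/\ell})$. So for a suitable $N_0=N-O(\sqrt{N/\ell})$, the responses $\nu_t(x_t)+\sigma_t\sqrt{N_0/T}$ have $N(\vec\mu)\le N$. Since $\sqrt{N_0}=\sqrt N-O(1/\sqrt\ell)$, the claim follows from Lemma 5.4, (5.2) and (5.5). □

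**5.4. Small entropy and small noise.** The errors $e_t$ of the last proof can no longer be charged to the noise, so we must cancel them. Put

$$W=\lceil qb^6\rceil,\qquad k=\lceil qb^{40}\rceil,\qquad\gamma=b^{-6}.$$

We use $k$ *heavy* populations with weight $1/k$ each, and two *light* populations with weight $\gamma$ each. A measure is always applied to the functions $x_s$ and $r_t$ of its own population.

Heavy population $j$ has parameters (5.6), the space $[0,1]$ with Lebesgue measure, and measures $\nu_t^j$. Let $\theta_t^j$ be the median of the measure with density $r_tw_{t-1}$. With a fresh auxiliary sign $\xi_t^j$, set

$$x_t(\omega)=\xi_t^j\,\mathrm{sign}(\omega-\theta_t^j).$$

Then $\nu_{t-1}^j(r_tx_t)=0$, so each $\nu_t^j$ is a probability measure. Let $V_t$ be the matrix with entries $\frac1k\sum_j\nu_t^j(x_sx_{s'})$, indexed by the trials $s,s'\in(t-2W,t]$.

The first part of the next lemma is a form of the geometric convergence of bisection (compare Burnashev & Zigangirov 1974).

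LEMMA 5.7. *With overwhelming probability, the following hold for all $t$.*

*(a) For all $j$ and all $s\le t-W$, the standard deviation of $x_s$ under $\nu_t^j$ is negligible.*

*(b) $\|V_t\|\le b^7$.*

PROOF. (a) The rates are at least some $r_*=\Omega(b^{-2}q^{-1/2})$. For $t>s$, put $y=\nu_{t-1}^j([0,\theta_s^j])$ and $\psi(y)=\sqrt{y(1-y)}$. The standard deviation of $x_s$ is $2\psi(y)$.

The function $x_t$ is constant on one side of $\theta_s^j$. So by (5.4), trial $t$ changes $y$ by a fair sign times at least $r_*\min\{y,1-y\}\ge r_*\psi(y)^2$. Within distance $r_*\psi(y)^2$ of $y$ we have $\psi^2\le2\psi(y)^2$, and hence $\psi''=-1/(4\psi^3)\le-1/(12\psi(y)^3)$. By concavity, the conditional mean of the new value of $\psi$ is at most $(1-r_*^2/24)\psi(y)$. Since $r_*^2W=\Omega(b^2)$, the claim follows.

(b) Conjugating $V_t$ by the diagonal matrix of the $\sigma_s$ gives the average of the matrices $(\nu_t^j(z_sz_{s'}))_{s,s'}$. The $j$th of these depends only on the products $\sigma_u\xi_u^j$, so they are independent. Each is positive semidefinite with trace at most $2W$, and has mean $(\tilde{\mathbf E}z_sz_{s'})_{s,s'}$.

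Write $z_s$ as $r_s$ plus a martingale difference. This shows that the mean has norm at most $2+4W\max r_s^2=O(b^6)$. Apply Lemma 2.2 with $R=2W/k$ and $v=O(b^6W/k)$. □

Divide the trials into consecutive blocks of length $W$, the last possibly shorter. *Period* $m$ is the union of blocks $m-1$ and $m$, where nonexistent blocks are empty. One light population owns the even periods and the other owns the odd periods, so the periods of each partition the trials. For $t$ in block $m$, the owner of period $m$ is *active*, and $I_t$ is the set of trials of period $m$ that precede $t$. Any other $s<t$ satisfies $s\le t-1-W$.

By (5.4), trial $t$ changes the heavy average $\frac1k\sum_j\nu^j(x_s)$ by $\sigma_tg_t(s)$, where

$$g_t(s)=\frac1k\sum_j\xi_t^jg_t^j(s),\qquad g_t^j(s)=\nu_{t-1}^j\big(r_t\,\mathrm{sign}(\omega-\theta_t^j)\,x_s\big).$$

Regard $g_t$ and $g_t^j$ as vectors indexed by $I_t$, with an extra first component equal to 0. The $g_t^j$ are determined before trial $t$. By the Cauchy–Schwarz inequality,

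$$\Big\|\sum_jg_t^j(g_t^j)^\top\Big\|=O(k\|V_{t-1}\|/q).\tag{5.7}$$

The light populations are designed to cancel this change. Each has $\delta=b^{-4}$, $D=\ell-2b^6$, and $\Omega=[-1,1]^T$ with the uniform measure. For the rest of this subsection $\epsilon$ refers to these parameters. By (5.3), Lemma 5.3(a) applies to both populations. We set

$$x_t(\omega)=\mathrm{sign}(\phi_t-\omega_t),$$

where $\phi_t$ depends on $\omega$ only through $\omega_1,\dots,\omega_{t-1}$. Thus $x_t$ has mean $\phi_t$ over $\omega_t$.

To define $\phi_t$, consider a period of the population that starts with trial $t_0+1$, and fix $\omega_1,\dots,\omega_{t_0}$. The *local measure* $\pi_t$ has density $w_t/w_{t_0}$ on the remaining coordinates. Put

$$Y_t=\big(1,\ (x_s-\epsilon\sigma_s)_{t_0<s\le t}\big),\qquad M_t=\pi_t(Y_tY_t^\top).$$

Call time $t$ *good* if, for every $u\le t$, we have $\|V_u\|\le b^7$, every local matrix satisfies $\|M_u-I\|\le1/2$, and both light populations have $\nu_u(1)\le2$. If $t-1$ is good and the population is active in trial $t$, let

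$$\phi_t^\circ=-\frac{g_t^\top M_{t-1}^{-1}Y_{t-1}}{\gamma r_t}.$$

Otherwise let $\phi_t^\circ=0$. Finally, $\phi_t$ is $\phi_t^\circ$ clipped to $[-b^{-5},b^{-5}]$.

By induction, all local objects depend on $\omega_1,\dots,\omega_{t_0}$ only through $S_{t_0}$. So there are at most $T+1$ local measures per period, and we may take union bounds over them.

Let $\Pi_t(x_s)$ be the sum of $\nu_t(x_s)$ over all $k+2$ populations, with weights $1/k$ and $\gamma$.

LEMMA 5.8. *With overwhelming probability, time $T$ is good, both light populations have $\nu_T(1)\approx1$, and $\Pi_T(x_s)\approx\Pi_s(x_s)$ for every $s$.*

PROOF. *Clipping has negligible effect.* Condition on a history in which $t-1$ is good, and fix $\omega$. Then $\phi_t^\circ$ is a linear combination of the signs $\xi_t^j$. We have $\|M_{t-1}^{-1}Y_{t-1}\|^2=O(W)$ and $r_t^2=\Omega(1/q)$. By (5.7), the squares of the coefficients sum to

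$$O\big(b^7W/(\gamma^2k)\big)=O(b^{-15}).$$

Hoeffding's inequality shows that $|\phi_t-\phi_t^\circ|$ has negligible mean. Hence, with overwhelming probability, $\pi_{t-1}(|\phi_t-\phi_t^\circ|)\approx0$ for all $t$ and all local measures.

On this event, if $t-1$ is good and the population is active, (5.4) gives

$$\pi_t(Y_{t-1})-\pi_{t-1}(Y_{t-1})=\sigma_t\pi_{t-1}(r_t\phi_tY_{t-1})\approx-\sigma_tg_t/\gamma.\tag{5.8}$$

In all other cases the change is zero. The first component of $g_t$ is 0, so all local masses remain $\approx1$. The total masses of the light populations therefore remain $\approx1$ as well.

*The local matrices stay near the identity.* Fix a local measure and a time $t$ in its period. Pad each $M_u$, for $t_0\le u\le t$, with an identity block to the size of $M_t$. The padded $M_{t_0}$ is $I$. We bound the sum of the increments $M_u-M_{u-1}$ over those $u$ for which $u-1$ is good. Each increment has three parts.

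First, the old entries change by $\sigma_u\pi_{u-1}(r_u\phi_uY_{u-1}Y_{u-1}^\top)$. These are at most $2W$ martingale differences, each of norm $O(b^{-5}q^{-1/2})$. By Lemma 2.2, their sum is $O(1/b)$ with overwhelming probability.

Second, the new diagonal entry changes from 1 to $\pi_u(1)(1+O(\epsilon))$. Together these changes form a diagonal matrix of norm $o(1)$.

Third, there are a new row and column. Since $(1+\sigma rx)(x-\epsilon\sigma)=(1-\epsilon r)x+\sigma(r-\epsilon)$ for signs $\sigma$ and $x$, their off-diagonal part is

$$\pi_{u-1}\big((1-\epsilon r_u)\phi_uY_{u-1}\big)+\sigma_u\pi_{u-1}\big((r_u-\epsilon)Y_{u-1}\big).$$

By Lemma 5.2 and the Cauchy–Schwarz inequality, the second vector has norm $O(b^{-4}q^{-1/2})$. These vectors together contribute Frobenius norm $O(1/b)$.

In the first vector, replace $\phi_u$ by $\phi_u^\circ$, which causes a negligible error. For an inactive population the result is zero. For an active one it is $\sum_j\xi_u^jc_u^j$, where

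$$c_u^j=-\frac1{\gamma k}\,\pi_{u-1}\Big(\frac{1-\epsilon r_u}{r_u}Y_{u-1}Y_{u-1}^\top\Big)M_{u-1}^{-1}g_u^j.$$

These vectors are determined before trial $u$, and (5.7) gives $\|\sum_jc_u^j(c_u^j)^\top\|=O(b^{-15}/W)$. Let $\mathbf e_u$ be the unit vector of the new index. The matrices $\xi_u^j(\mathbf e_u(c_u^j)^\top+c_u^j\mathbf e_u^\top)$ are martingale differences of norm $O(W^{-1/2})$. Their squares are $\|c_u^j\|^2\mathbf e_u\mathbf e_u^\top+c_u^j(c_u^j)^\top$, and the sum of these over $u$ and $j$ has norm $O(b^{-15})$. By Lemma 2.2, this contribution is $o(1)$ with overwhelming probability.

Intersect all these events with that of Lemma 5.7. On the intersection, if $t-1$ is good then so is $t$. Time 0 is good, and hence so is $T$.

*The changes cancel.* Let $s<t$. If $s$ lies in a light population's current period, then $x_s$ is a component of $Y_{t-1}$ plus $\epsilon\sigma_s$. If $s$ precedes that period, then $x_s$ is constant under each local measure. Average (5.8) over the earlier coordinates with density $w_{t_0}$. We find that trial $t$ changes the light part of $\Pi(x_s)$ by $\approx-\sigma_tg_t(s)$ if $s\in I_t$, and by $\approx0$ otherwise.

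For $s\in I_t$ this cancels the change in the heavy part. For $s\notin I_t$, the change in each heavy population is at most the standard deviation of $x_s$, because $\nu_{t-1}^j(r_tx_t)=0$. This is negligible by Lemma 5.7(a). Summing over $t$ completes the proof. □

It remains to replace each heavy population by a single point.

LEMMA 5.9. *We have $\mathrm{opt}_\pm(n,\ln q,N)\ge\Lambda(\ell-\ln q-b/2-O(\ln b))$.*

PROOF. Draw $\lfloor n/(4k)\rfloor$ variables from each heavy population and $\lfloor n/4\rfloor$ from each light one. With $Z=1+2\gamma+\ell^{-2}$, use the responses

$$\rho_t=\Pi_t(x_t)/Z+\sigma_t\sqrt{N/T}.$$

By (5.5), they have the form required in Lemma 5.4. The bound $|m_t|+|d_t|\le3$ holds always, since the light masses stop changing after the first time that is not good and so never exceed 3. The heavy part of $\Pi_{t-1}(x_t)$ is an average of $k$ bounded terms with independent fair signs. Hence, with overwhelming probability, $\Pi_t(x_t)=o(1)$ and $|\rho_t|\le1$ for all $t$.

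Condition on signs for which Lemmas 5.7 and 5.8 hold. By Lemma 5.3(b), select a point $\omega^j$ from each heavy population. We may treat these as independent samples from the $\nu_T^j$. Put

$$e(s)=\frac1k\sum_j\big(x_s(\omega^j)-\nu_T^j(x_s)\big).$$

Consider the light population active in trial $T$, and its current period. For $s$ before that period, $e(s)\approx0$ with overwhelming probability by Lemma 5.7(a). Collect the other $e(s)$ into a vector $e$ with an extra first component 0. On this population let

$$\chi^\circ=1-e^\top M_T^{-1}Y_T/\gamma,$$

and let $\chi$ be $\chi^\circ$ clipped to $[0,2]$. On the other light population let $\chi=1$.

At a fixed point of $\Omega$, the difference $\chi^\circ-1$ is a sum of $k$ independent centered terms. Each is $O(W/(\gamma k))=O(b^{-28})$. Their total variance is $O(\|V_T\|W/(\gamma^2k))=O(b^{-15})$. By Lemma 2.2, $\chi=\chi^\circ$ at that point with overwhelming probability. Since $|\chi^\circ|\le\ell^{O(1)}$ always, every local measure of this period satisfies, with overwhelming probability,

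$$\pi_T(\chi Y_T)\approx\pi_T(Y_T)-e/\gamma.$$

As in Lemma 5.8, multiplication by $\chi$ therefore cancels $e$, while changing the mass and the means of earlier $x_s$ only negligibly.

Give weight $1/k$ to each $\omega^j$. Give the light variables $\gamma$ times the weights of Lemma 5.3(a). With overwhelming probability the weights have sum $\approx1+2\gamma$, and their value in trial $s$ is $\approx\Pi_T(x_s)\approx\Pi_s(x_s)$. Complete them with spare variables and divide by $Z$. The resulting $\vec\mu$ satisfies $\vec\mu\cdot\vec x_s=\Pi_s(x_s)/Z$ exactly, so $N(\vec\mu)=N$. Also $H(\vec\mu)\ge(\ln k)/Z\ge\ln q$. Thus the sequence is admissible with overwhelming probability.

Let $D_1=\ell-\ln q-b/2-O(\ln b)$ be the parameter of the heavy populations. By (5.2), the value of $\tilde{\mathbf E}S_T/\sqrt T$ is at least $\sqrt{2D_1}-O(1/\sqrt\ell)$ for the heavy populations, and at least $\sqrt{2D_1}-O(b^6/\sqrt\ell)$ for the light ones. Since $\gamma=b^{-6}$, equation (5.5) gives

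$$T^{-1/2}\sum_t\mathbf Ed_t\ge\sqrt{2D_1}-O(1/\sqrt\ell).$$

Now apply Lemma 5.4. □

PROOF OF THEOREM 5.1. For $\kappa\ge b^4$, use Lemma 5.5. Otherwise let $h=\max\{\kappa,\ln K\}\le b^4$. If $N\le\ell^3$, then $K\le q\le5K$. So Lemmas 5.6 and 5.9 together give, for every $N$ in our range,

$$\mathrm{opt}_\pm(n,\ln K,N)\ge\Lambda(\ell-\ln K-b/2-O(\ln b)).$$

Let $m=\lceil e^{h+1}/K\rceil$. Apply this bound to $\lfloor n/m\rfloor$ variables, with $c+1$ in place of $c$. This lowers $\ell$ by $h-\ln K+O(1)$, and it changes $b$ and $\ln K$ by $o(1)$.

Now repeat each variable $m$ times and split its coefficient equally among the copies. The entropy rises by $\ln m$, to at least $h$. We obtain the lower bound $\Lambda(\ell-h-b/2-O(\ln b))$. Since $\ln h\le4\ln b$, this is the claim. □

Theorems 3.5, 4.1 and 5.1 yield the following.

COROLLARY 5.10. *Equation (1.1) holds. In particular,*

$$\mathrm{opt}(n,0,0)=\tfrac12\ln n-\tfrac34\ln\ln n+O(\ln\ln\ln n),$$

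$$\mathrm{opt}_1(n,M,U,0)=(UM)^2\big(2\ln n-3\ln\ln n+O(\ln\ln\ln n)\big).$$

## 6. Conclusion

Our results are asymptotic, and we have made no attempt to obtain useful constants for moderate $n$. The upper and lower bounds on $D$ still differ by $O(\ln\ln\ln n)$. We do not know whether a term of that order is really present.

The algorithm is told the noise bound $N$, and $P_h$ uses it to fix its horizon. What is the best second-order term in a bound that holds for all $N$ at once? It would also be useful to replace $B$ by a polynomial time algorithm.

Finally, the adversary of Section 5.4 chooses each instance in the light of earlier responses, whereas the adversary of Littlestone *et al.* (1995) can announce all instances in advance. Does such an announcement change the coefficient $3/4$?
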